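# Compositions of Convex Functions and Inexact Values: the Cost of Hiding the Components

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model-based derivative-free methods for $f=g\circ F$, with $g$ convex and $F:\mathbb R^n\to\mathbb R^m$ smooth, usually assume that every component of $F$ can be sampled. We study what this assumption is worth when the samples carry an arbitrary error of size at most $\delta$. Let $g$ be $1$-Lipschitz in the maximum norm, and let the components be Lipschitz with $\beta$-Lipschitz gradients. Put $\eta=\beta\delta/\varepsilon^2$ and $\mu=\min\{m,n\}$. Suppose that $\eta$ is below an absolute constant and, for the lower bounds, that the permitted Lipschitz constant and initial gap are not too small. Up to polynomial factors, methods that know $g$ and sample the components need $e^{\Theta(n\eta^2)}$ evaluations to find an $\varepsilon$-stationary point if they are randomized, and $e^{\Theta(n\eta)}$ if they are deterministic. Randomized methods that sample only $f$ need $e^{\Theta(n\eta^2+\mu\eta)}$, even when $g$ is known to be the max-function. Deterministic methods that sample only $f$ and do not know $g$ need $e^{\Omega(n\eta+\mu\sqrt\eta)}$, and we match this bound when $\mu^2\eta$ is below an absolute constant. As a by-product, deterministic minimization of a Lipschitz convex function with polynomially many evaluations tolerates errors of order $\varepsilon/n^2$. In the worst case this is optimal up to logarithmic factors.

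## 1 Introduction

Derivative-free optimization (DFO) deals with objective functions that can be evaluated, typically by a simulation, but whose derivatives are unavailable. Model-based methods fit a model to sampled values and let the model choose the step. Their analysis rests on *fully linear models*, which have value error $O(\Delta^2)$ and gradient error $O(\Delta)$ on a ball of radius $\Delta$ [6].

Many nonsmooth objectives have the form $f=g\circ F$, where $g$ is convex and $F$ is smooth. Methods for the max-function [11], for the $\ell_1$ norm [15] and for general $g$ [9] model each component of $F$ and then apply $g$. Hare [10] gave the error bounds behind this approach. Fully linear models of the components produce an $O(\Delta^2)$ error in the values of $f$. If they interpolate $F$ at the centre of the ball, they also produce an $O(\Delta)$ error in the subdifferential at that point.

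This leaves open whether the components are needed. A simulation with error $O(\Delta^2)$ already satisfies Hare's value bound, and values of that accuracy determine the graph of the subdifferential to within $O(\Delta)$ [7]. The first-order information is therefore present even if only $f$ is reported. We ask how many evaluations it takes to extract it.

Let $\delta$ bound the error in the values, let $\beta$ be the Lipschitz constant of the component gradients, and let $\varepsilon$ be the stationarity tolerance. Put

$$\eta=\beta\delta/\varepsilon^2,\qquad \mu=\min\{m,n\}.$$

At the natural radius $\Delta=\varepsilon/\beta$ we have $\delta=\eta\beta\Delta^2$, so $\eta\beta$ is the constant in the fully linear value bound. Under the assumptions of Theorem 1, we find that the number of evaluations is $e^{\Theta(E)}$, up to polynomial factors, where $E$ is as follows.

| | randomized | deterministic |
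|---|---|---|
| components sampled, $g$ known | $n\eta^2$ | $n\eta$ |
| only $f$ sampled, $g$ unknown | $n\eta^2+\mu\eta$ | $n\eta+\mu\sqrt\eta$ |

*Table 1. The exponent $E$. For the bottom right entry, the upper bound is proved only when $\mu^2\eta$ is below an absolute constant.*

For example, let $m=n$ and $\eta=n^{-1/2}$. A finite minimax problem can then be solved with polynomially many samples of its components, but it needs $e^{\Omega(\sqrt n)}$ samples of their maximum. On the other hand, if $m\le\sqrt n$, then hiding the components changes the error tolerated at polynomial cost by at most a logarithmic factor.

The closest earlier work concerns randomized minimization of approximately convex functions. Singer and Vondrák [23] proved lower bounds for this problem. Belloni, Liang, Narayanan and Rakhlin [2] showed that errors of order $\varepsilon/n$ can be tolerated. Risteski and Li [21] found the threshold $\max\{\varepsilon^2/\sqrt n,\varepsilon/n\}$, up to logarithms, for $1$-Lipschitz convex functions on a domain of unit size. These results correspond to the randomized case $m\ge n$. For smooth functions, gradient estimation under bounded errors is well developed [3], and admissible errors in the smooth convex case are studied in [19]. We do not regard the polynomial regime of the first row of Table 1 as new. With exact values, the convex problem has polynomial complexity, recently determined up to logarithms [14, 26].

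To our knowledge, the dependence on $m$, the matching exponents, the separation for the max-function, and the deterministic results of Section 5 are new. In particular, the deterministic counterpart of the threshold $\varepsilon/n$ is $\varepsilon/n^2$, up to logarithms (Corollary 1).

Section 2 states the main theorem. Section 3 treats sampled components. Sections 4 and 5 treat randomized and deterministic methods that sample only $f$. Each of these three sections gives an upper bound, followed by examples that prove the lower bound.

## 2 Inexact Values and other Notation

We write $\|\cdot\|$ for the Euclidean norm and $P_U$ for the orthogonal projection onto a subspace $U$. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line. Subdifferentials are as in [22].

**Definition 1 (Composite Problems).** A *problem* with parameters $(n,m,L,\beta,D)$ is a function $f=g\circ F$ such that

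- $g:\mathbb R^m\to\mathbb R$ is convex and $|g(z)-g(z')|\le\|z-z'\|_\infty$;
- each $F_i:\mathbb R^n\to\mathbb R$ is $L$-Lipschitz and has a $\beta$-Lipschitz gradient;
- $f(0)-\inf f\le D$.

Any other Lipschitz constant of $g$ can be absorbed into $F$. The function $f$ is $L$-Lipschitz, and the chain rule [22, Thm 10.6] gives

$$\partial f(x)=\nabla F(x)^\top\partial g(F(x)),\qquad \|\lambda\|_1\le1\ \text{ for all }\lambda\in\partial g(F(x)).\tag{1}$$

It follows that $f+\frac\beta2\|\cdot\|^2$ is convex, and that

$$f(y)\ge f(x)+\langle v,y-x\rangle-\tfrac\beta2\|y-x\|^2\qquad\text{for all }v\in\partial f(x).\tag{2}$$

The set $\partial f(x)$ is unstable under errors in $F(x)$ [10, Ex 3]. We therefore use the standard stationarity measure for this class, the gradient of the Moreau envelope [8].

**Definition 2 (Stationary Points).** Let $\operatorname{prox}(x)$ be the minimizer of $y\mapsto f(y)+\beta\|y-x\|^2$. The point $x$ is *$\varepsilon$-stationary* if $2\beta\|x-\operatorname{prox}(x)\|\le\varepsilon$.

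**Definition 3 (Oracles and Methods).** Let $\delta>0$. A *component oracle* is a fixed Borel map $\tilde F$ with $\|\tilde F(x)-F(x)\|_\infty\le\delta$ for all $x$. A *value oracle* is a fixed Borel function $\tilde f$ with $|\tilde f(x)-f(x)|\le\delta$ for all $x$.

A method knows $n,m,L,\beta,D,\delta,\varepsilon$. With a component oracle it also knows $g$. It *solves the class with $T$ evaluations* if, for every problem and every oracle for that problem, it returns an $\varepsilon$-stationary point after at most $T$ adaptively chosen evaluations. A randomized method must do so with probability at least $2/3$.

Only evaluations are counted. We assume $L\ge\varepsilon$, and write $\mathrm{poly}$ for any quantity bounded by $(2+n+m+L/\varepsilon+\beta D/\varepsilon^2)^C$.

**Theorem 1 (The Cost of Inexact Values).** *There are absolute constants $c,C>0$ with the following property. Suppose $\eta\le c$. Choose one of the four types of method in Table 1, and let $E$ be the corresponding entry.*

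1. *Some method of this type solves the class with $\mathrm{poly}\cdot e^{CE}$ evaluations. For deterministic methods with a value oracle, this statement requires in addition that $\mu^2\eta\le c$.*
2. *If $L\ge C\mu\varepsilon$, $D\ge C\varepsilon^2/\beta$ and $E\ge C$, then every method of this type needs at least $e^{cE}$ evaluations. Apart from the term $\mu\sqrt\eta$, these bounds hold even when $g$ is known to be the max-function.*

Part 1 consists of Theorems 2, 3 and 4. Part 2 follows from Examples 1–4, by using the example for the largest term of $E$.

Measure lengths in units of $\varepsilon/\beta$ and values in units of $\varepsilon^2/\beta$. **From now on, $\beta=\varepsilon=1$ and $\delta=\eta$, and $\eta$ is below a sufficiently small absolute constant.** We say *stationary* for $1$-stationary.

**Lemma 1.**

1. *If $x$ is stationary, then $f$ has a subgradient of norm at most $1$ at some point within distance $1/2$ of $x$.*
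2. *If $x$ is not stationary, then $f(x+s)+\|s\|^2\le f(x)-1/8$ for some $s$ with $\|s\|=1/2$.*
3. *The map $\operatorname{prox}$ is $2$-Lipschitz.*

**Proof:** Let $p=\operatorname{prox}(x)$. Then $2(x-p)\in\partial f(p)$, which gives part 1. The function $f+\|\cdot-x\|^2$ is $1$-strongly convex and decreases along the segment from $x$ to $p$. The point of this segment at distance $1/2$ from $x$ gives part 2. Finally, let $p'=\operatorname{prox}(x')$. Adding (2) at $p$ and at $p'$ yields $\|p-p'\|^2\le2\langle x-x',p-p'\rangle$. ∎

We use two standard facts about a uniformly distributed unit vector $w\in\mathbb R^n$ [1, 17]. For every $y\in\mathbb R^n$ and every odd $1$-Lipschitz function $e$ on the sphere,

$$\mathbb P\big(|\langle w,y\rangle|>t\|y\|\big)\le2e^{-nt^2/2},\qquad \mathbb P\big(|e(w)|>t\big)\le2e^{-cnt^2}.\tag{3}$$

**Lemma 2 (Sample Sets).** *For each real $k\in[1,n]$ there is a symmetric set $Y_k$ of at most $Cn^2e^k$ unit vectors whose convex hull contains the ball of radius $\alpha=\frac14\sqrt{k/n}$ about the origin.*

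**Proof:** Assume $n\ge2$. For a unit vector $v$, the density of $\langle v,w\rangle$ at $t\in[0,3/4]$ is at least $c\sqrt n\,e^{-nt^2}$. Integrating over $[2\alpha,2\alpha+1/(4\sqrt n)]$ gives $\mathbb P(\langle v,w\rangle\ge2\alpha)\ge ce^{-k}$.

The sphere has an $\alpha$-net of size at most $(9\sqrt n)^n$. With positive probability, $Cn^2e^k$ independent unit vectors meet the cap $\{\langle v,\cdot\rangle\ge2\alpha\}$ of every net point $v$. The support function of their convex hull is then at least $\alpha$ on the sphere. Add their negatives. ∎

The randomized lower bounds use the usual hiding argument, as in [21, 23].

**Lemma 3 (Hiding).** *Let $f$ be a random problem and $f_0$ a fixed continuous function. Suppose that, for every fixed $x$,*

$$\mathbb P(|f(x)-f_0(x)|>\eta)\le q\qquad\text{and}\qquad\mathbb P(x\text{ is stationary for }f)\le1/3.$$

*Then a randomized method with a value oracle needs at least $1/(3q)$ evaluations.*

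**Proof:** Let $\tilde f=f_0$ where $|f-f_0|\le\eta$, and $\tilde f=f$ elsewhere. Fix the random choices of a method that uses $T$ evaluations, and run it on $f_0$. With probability at least $1-Tq$, its run on $\tilde f$ is identical. So it succeeds with probability at most $Tq+1/3$. ∎

## 3 Approximations from Component Values

We first build affine models of the components. The deterministic and randomized constructions differ only by a rotation of the sample set.

**Proposition 1 (Component Gradients).** *Let $x\in\mathbb R^n$, $r>0$ and $k\in[1,n]$, and let $O$ be an orthogonal matrix. For each $i$, let $a_i$ minimize*

$$a\mapsto\max_{y\in OY_k}\big|\tilde F_i(x+ry)-\tilde F_i(x-ry)-2r\langle a,y\rangle\big|.$$

*Then $\|a_i-\nabla F_i(x)\|\le4\sqrt{n/k}\,(r+2\eta/r)$ for all $i$. If $O$ is uniformly random, then with probability at least $1-Cmn^2e^{-k}$,*

$$\|a_i-\nabla F_i(x)\|\le Cr+8\sqrt{n/k}\,\eta/r\qquad\text{for all }i.$$

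**Proof:** Put $e_i(y)=F_i(x+ry)-F_i(x-ry)-2r\langle\nabla F_i(x),y\rangle$, and let $\bar e$ be the largest value of $|e_i(y)|$ over all $i$ and all $y\in OY_k$. The residual of $\nabla F_i(x)$ is at most $\bar e+2\eta$, so the same holds for $a_i$. By Lemma 2,

$$\|a_i-\nabla F_i(x)\|\le(\bar e+2\eta)/(r\alpha).$$

Taylor's theorem gives $\bar e\le r^2$, which proves the first bound.

Each $e_i$ is odd and $2r^2$-Lipschitz on the unit ball. For fixed $y\in Y_k$, (3) shows that $|e_i(Oy)|>Cr^2\sqrt{k/n}$ with probability at most $2e^{-2k}$. A union bound proves the second claim. ∎

**Theorem 2 (Component Oracles).** *With a component oracle, the class can be solved deterministically with $\mathrm{poly}\cdot e^{Cn\eta}$ evaluations, and by a randomized method with $\mathrm{poly}\cdot e^{Cn\eta^2}$ evaluations.*

**Proof:** Suppose that, at the current point $x$, we have $\|a_i-\nabla F_i(x)\|\le0.01$ for all $i$. Let $A$ have rows $a_i^\top$, and put $M(s)=g(\tilde F(x)+As)$. As in [10, Thm 1],

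$$|M(s)-f(x+s)|\le\eta+0.01\|s\|+\tfrac12\|s\|^2.$$

Let $\hat s$ minimize $M(s)+\frac12\|s\|^2$ over $\|s\|\le1/2$. If the minimum exceeds $M(0)-0.1$, then $x$ is stationary by Lemma 1(2), and we stop. Otherwise we move to $x+\hat s$, where

$$f(x+\hat s)\le f(x)-0.1+2\eta+0.005\le f(x)-0.075.$$

Starting from $0$, there are at most $J=\lceil14D\rceil+1$ iterations.

It remains to obtain the $a_i$. Let $C_1$ be a large absolute constant. In the deterministic case, use Proposition 1 with $r=\sqrt\eta$ and $k=\max\{1,C_1n\eta\}\le n$. In the randomized case, take $r$ to be a small absolute constant and $k=C_1n\eta^2+\log(C_1mn^2J)$, with a fresh rotation at each iteration. If this $k$ exceeds $n$, use the deterministic method instead. It costs at most $\mathrm{poly}\cdot e^n\le\mathrm{poly}\cdot e^k$. ∎

The next two examples show that both exponents are necessary. In each, all components equal one smooth function $f$, and $g$ is the max-function. They therefore apply to both oracles. Fix a smooth radial function $\chi:\mathbb R^n\to[0,1]$ that equals $1$ on the unit ball, vanishes outside the ball of radius $2$, and has first and second derivatives bounded by an absolute constant.

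**Example 1 (Necessity of the term $n\eta^2$).** Suppose $n\eta^2\ge C$. Let $R$ be a large absolute constant. Put $f_0(x)=\|x\|^2/4$ for $\|x\|\le2R$, and $f_0(x)=R\|x\|-R^2$ otherwise. For a random unit vector $w$, let

$$f(x)=f_0(x)-4\chi(x/R)\langle w,x\rangle.$$

The second term has gradient at most $C_0$ and Hessian at most $C_0/R$, for an absolute constant $C_0$. Taking $R=2C_0+2$ gives a problem with $L,D\le C$.

If $\|\nabla f(y)\|\le1$, then $\|y\|\le R$. Hence $\nabla f(y)=y/2-4w$, and $\|y-8w\|\le2$. By Lemma 1(1), a stationary point $x$ satisfies $\|x-8w\|\le5/2$, and so $\langle w,x\rangle>\|x\|/2$. For fixed $x$, this has probability at most $2e^{-n/8}\le1/3$.

By (3), Lemma 3 applies with $q=2\exp(-n\eta^2/(128R^2))$. Thus randomized methods need $e^{cn\eta^2}$ evaluations. ∎

For the deterministic bound we use a special case of Wells' extension theorem [25]. Let $X_0\subset\mathbb R^n$ be finite, and suppose that $|\langle v,x-x'\rangle|\le\frac M4\|x-x'\|^2$ for all $x,x'\in X_0$. Then there is a function $H$ on $\mathbb R^n$, with $M$-Lipschitz gradient, such that $H=0$ and $\nabla H=v$ on $X_0$.

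**Example 2 (Necessity of the term $n\eta$).** Let $M$ be a small absolute constant, and put $\gamma=\sqrt{M\eta/48}$. Answer $0$ to all $T$ queries of a deterministic method. Let $X$ consist of the queries and the output $\hat x$. If $(T+1)^2<e^{n\gamma^2/2}$, then (3) provides a unit vector $w$ with

$$|\langle w,x-x'\rangle|\le\gamma\|x-x'\|\qquad\text{for all }x,x'\in X.\tag{4}$$

Let $X_0$ be a maximal $(8\gamma/M)$-separated subset of $X$ that contains $\hat x$. By (4), Wells' theorem applies with $v=2w$. Every $x\in X$ is within $8\gamma/M$ of $X_0$, so

$$|H(x)|\le2\gamma\cdot\frac{8\gamma}M+\frac M2\Big(\frac{8\gamma}M\Big)^2=\eta.$$

Put $f(x)=\chi(M(x-\hat x))H(x)$. On the support of the cutoff, $\|\nabla H\|\le4$ and $|H|\le6/M$. Hence $\nabla f$ is $CM$-Lipschitz, and for small $M$ we obtain a problem with $L,D\le C$. The answers given are valid for this problem.

However, $\|\nabla f\|\ge3/2$ within distance $1/2$ of $\hat x$, so $\hat x$ is not stationary. Thus deterministic methods need $e^{cn\eta}$ evaluations when $n\eta\ge C$. ∎

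## 4 Randomized Approximations from Function Values

We now suppose that only $\tilde f$ is available. The proof of [10, Thm 2] compares two subgradients by keeping the multiplier in (1) fixed. Between distinct points, this comparison does not show that the subdifferentials are close. It does show that they stay close to a common subspace:

$$\operatorname{dist}(v,U)\le\|x-\bar x\|\quad\text{for all }v\in\partial f(x),\qquad\text{where }U=\operatorname{span}\{\nabla F_i(\bar x)\}_{i=1}^m.\tag{5}$$

Note that $\dim U\le\mu$. Our method benefits from (5) without estimating $U$.

Fix

$$\theta=0.01,\qquad\sigma^2=\frac{\theta^2}n,\qquad\tau=\max\Big\{\frac\mu{2n},\frac\eta{\theta^2}\Big\}\le\frac12,\qquad b=\frac\tau{\sigma^2}.$$

These choices give

$$\mu/b\le2\theta^2,\qquad b\eta\le C(\mu\eta+n\eta^2).\tag{6}$$

For $z\in\mathbb R^n$, let $\pi$ be the probability measure with density proportional to $e^{-V}$, where

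$$V(x)=bf(x)+\frac{\|x-z\|^2}{2\sigma^2}.$$

Let $\bar x$ be its mean, and put $G=(z-\bar x)/\tau$. Means of this kind are used as approximate proximal points in [20].

By (2), $V$ is $1/(2\sigma^2)$-strongly convex. The Brascamp–Lieb inequality [4] states that, for a $1/s$-strongly convex potential, $\operatorname{Var}u\le s\,\mathbb E\|\nabla u\|^2$ for all locally Lipschitz $u$. In particular, $\pi$ and all its exponential tilts have covariance at most $2\sigma^2I$. So, for $X\sim\pi$,

$$\mathbb E\|X-\bar x\|^2\le2\theta^2,\qquad\mathbb E\|X-\bar x\|^4\le20\theta^4,\qquad\mathbb E\,e^{\langle a,X-\bar x\rangle}\le e^{\sigma^2\|a\|^2}.\tag{7}$$

**Proposition 2 (Subgradient Approximations).** *For all $y\in\mathbb R^n$,*

$$f(y)\ge f(\bar x)+\langle G,y-\bar x\rangle-\tfrac12\|y-\bar x\|^2-6\theta^2.$$

**Proof:** The function $V$ is locally Lipschitz and $\pi$ has Gaussian tails, so we may integrate by parts. First, $\mathbb E\nabla V(X)=0$, which says that $\mathbb E\nabla f(X)=G$. Next, with $U$ as in (5),

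$$\dim U=\mathbb E\langle\nabla V(X),P_U(X-\bar x)\rangle=b\,\mathbb E\langle\nabla f(X),P_U(X-\bar x)\rangle+\sigma^{-2}\,\mathbb E\|P_U(X-\bar x)\|^2.$$

Using (5) for the part orthogonal to $U$, and then (6) and (7), we obtain

$$\mathbb E\langle\nabla f(X),X-\bar x\rangle\le\mu/b+\mathbb E\|X-\bar x\|^2\le4\theta^2.$$

Now take expectations in (2) at $x=X$:

$$f(y)\ge\mathbb Ef(X)+\langle G,y-\bar x\rangle-4\theta^2-\tfrac12\|y-\bar x\|^2-\theta^2.$$

Finally, (2) at $\bar x$ gives $\mathbb Ef(X)\ge f(\bar x)-\theta^2$. ∎

Without (5), the error term would contain $n/b$ in place of $\mu/b$. This matters because the cost of sampling grows exponentially in $b\eta$. The next lemma uses the proximal sampler [5, 18] and the perturbation argument of Holley and Stroock [12].

**Lemma 4 (Estimating the Mean).** *Given $z$ and $q\in(0,1)$, one can compute a point $\hat x$ such that $\|\hat x-\bar x\|\le4\theta\tau$ with probability at least $1-q$. The expected number of evaluations of $\tilde f$ is at most $\mathrm{poly}\cdot e^{Cb\eta}/q$.*

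**Proof:** Define $\tilde\pi$ like $\pi$, with $\tilde f$ in place of $f$, and let $\tilde x$ be its mean. The supremum of $d\tilde\pi/d\pi$ is at most $e^{2b\eta}$ times its infimum, and so is at most $e^{2b\eta}$. By Jensen's inequality and (7), $\langle a,\tilde x-\bar x\rangle\le2b\eta+\sigma^2\|a\|^2$ for all $a$. Optimizing over $a$ gives

$$\|\tilde x-\bar x\|\le2\sqrt{2\tau\eta}\le3\theta\tau.$$

It therefore suffices to estimate $\tilde x$ to within $\theta\tau$.

*The chain.* Let $h=1/(nb^2L^2)$, and let $\xi$ be a standard Gaussian vector. From the state $X$, draw $Y=X+\sqrt h\,\xi$. Then draw the new state from the conditional law of $X$ given $Y$, computed for $X\sim\tilde\pi$.

This conditional law is proportional to $e^{-b\tilde f}$ times a Gaussian law $N(y',s^2I)$, with known $y'$ and known $s^2\le h$. To sample it, propose $x$ from the law proportional to $e^{bL\|x-y'\|}N(y',s^2I)$, and accept with probability

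$$\exp\big(-b\,[\tilde f(x)-\tilde f(y')+2\eta+L\|x-y'\|]\big)\le1.$$

The acceptance rate is at least $e^{-4b\eta}\,\mathbb Ee^{-\|\xi\|/\sqrt n}/\mathbb Ee^{\|\xi\|/\sqrt n}\ge ce^{-4b\eta}$.

*The spectral gap.* First let $X\sim\pi$. For bounded $u$, put $v(y)=\mathbb E[u(X)\mid Y=y]$. Then $\nabla v(y)=h^{-1}\operatorname{Cov}(u(X),X\mid Y=y)$. The conditional covariance of $X$ is at most $hI$, so

$$\|\nabla v(y)\|^2\le h^{-1}\operatorname{Var}(u(X)\mid Y=y).$$

Poincaré constants add under convolution, so the law of $Y$ has Poincaré constant at most $2\sigma^2+h$. The law of total variance now gives

$$\operatorname{Var}u(X)\le(2\sigma^2/h+2)\,\mathbb E\operatorname{Var}(u(X)\mid Y).$$

Both variances are infima of mean squares, one over constants and the other over functions of $Y$. So the same inequality holds for $X\sim\tilde\pi$, with an extra factor $e^{2b\eta}$.

The transition operator of our chain is self-adjoint and positive semidefinite on $L^2(\tilde\pi)$, and its Dirichlet form is $\mathbb E\operatorname{Var}(u(X)\mid Y)$. Its spectral gap is therefore at least $e^{-2b\eta}/\mathrm{poly}$.

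*The estimate.* Start from $\nu_0=N(z,\sigma^2I)$. Then

$$\|d\nu_0/d\tilde\pi\|_{L^2(\tilde\pi)}^2=\mathbb E_{\nu_0}e^{b\tilde f}\;\mathbb E_{\nu_0}e^{-b\tilde f}\le e^{2b\eta}\big(\mathbb Ee^{bL\sigma\|\xi\|}\big)^2\le e^{\mathrm{poly}}.$$

After $\mathrm{poly}\cdot e^{2b\eta}$ steps, the law $\nu$ of the state satisfies $\|d\nu/d\tilde\pi-1\|_{L^2(\tilde\pi)}\le\tau e^{-b\eta}/5$. By (7), $\mathbb E_{\tilde\pi}\|X-\bar x\|^4\le20\theta^4e^{2b\eta}$. The Cauchy–Schwarz inequality then shows that the mean of $\nu$ is within $\theta\tau/2$ of $\tilde x$, and that $\mathbb E_\nu\|X-\bar x\|^2\le9\theta^2e^{b\eta}$.

Average the final states of $\lceil36e^{b\eta}/(q\tau^2)\rceil$ independent runs, and apply Chebyshev's inequality. ∎

**Theorem 3 (Value Oracles, Randomized Methods).** *With a value oracle, a randomized method solves the class with $\mathrm{poly}\cdot e^{C(n\eta^2+\mu\eta)}$ evaluations.*

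**Proof:** Start from $z=0$. Compute $\hat x$ by Lemma 4, and put $\hat G=(z-\hat x)/\tau$. If $\|\hat G\|\le16\theta$, return $\hat x$. Otherwise replace $z$ by $\hat x$ and repeat. Suppose for now that every estimate is accurate, so that $\|\hat G-G\|\le4\theta$.

Consider $\Phi(z)=-b^{-1}\log\mathbb E\,e^{-bf(z+\sigma\xi)}$. We have $\nabla\Phi(z)=G$, and $\Phi-\|\cdot\|^2/(2\tau)$ is concave. So each step that does not stop gives

$$\Phi(\hat x)\le\Phi(z)-\tau\langle G,\hat G\rangle+\tfrac\tau2\|\hat G\|^2\le\Phi(z)-\tfrac\tau4\|\hat G\|^2\le\Phi(z)-64\theta^2\tau.$$

Also $\Phi\ge\inf f$, $\Phi(0)\le f(0)+L\theta$ and $\tau\ge1/(2n)$. Hence the method stops within a known number $J=\mathrm{poly}$ of iterations.

At termination, $\|G\|\le20\theta$. Let $p=\operatorname{prox}(\bar x)$ and $t=\|p-\bar x\|$. Strong convexity gives $f(p)+t^2\le f(\bar x)-t^2/2$. Together with Proposition 2, this yields $t^2\le20\theta t+6\theta^2$, so $t\le21\theta$. By Lemma 1(3),

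$$\|\hat x-\operatorname{prox}(\hat x)\|\le t+3\|\hat x-\bar x\|\le27\theta<\tfrac12.$$

Finally, take $q=1/(10J)$. Abort after $J$ iterations, or once the number of evaluations exceeds ten times its expected bound. The success probability is at least $0.8$, and (6) gives the stated cost. ∎

In the error bounds of [10], the max-function removes the dependence on $m$. The next example shows that it does not do so here.

**Example 3 (Necessity of the term $\mu\eta$).** Suppose $\mu\eta\ge C$. Put $\ell=\lfloor(\mu-2)/3\rfloor$ and $k=\lfloor\eta\ell/64\rfloor\ge1$. Our functions depend only on the first $\ell$ coordinates, so we work in $\mathbb R^\ell$. Define

$$W(x)=48\ell\,\max\Big\{\max_i(-x_i),\ \max_i\Big(x_i-\frac3{\sqrt k}\Big),\ \frac1\ell\Big(\sum_ix_i-3\sqrt k\Big)\Big\}-24.$$

For a uniformly random set $S$ of $k$ coordinates, let

$$f(x)=\max\Big\{-24,\ W(x),\ \max_{i\in S}(-8\sqrt k\,x_i)\Big\},\qquad f_0=\max\{0,W\}.$$

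The function $f$ is a maximum of at most $3\ell+2\le m$ affine functions, with $L\le48\ell$ and $D=24$. It attains its minimum $-24$ at $x^*=3\cdot\mathbf 1_S/\sqrt k$, and $\|x^*\|=3$.

*The set $S$ is hidden.* If $-8\sqrt k\,x_i>\eta$, then $-\ell x_i>8$, and so $W(x)\ge-48\ell x_i-24\ge-8\sqrt k\,x_i$. Thus $f\le f_0+\eta$ everywhere.

If $f(x)<f_0(x)-\eta$, then $W(x)<0$ and $x_i>\eta/(8\sqrt k)$ for every $i\in S$. The first condition gives $\sum_i\max\{x_i,0\}\le3\sqrt k+1\le4\sqrt k$. So at most $32k/\eta\le\ell/2$ coordinates exceed $\eta/(8\sqrt k)$. These include all of $S$ with probability at most $2^{-k}$.

*Stationary points reveal $S$.* Suppose $f$ has a subgradient of norm at most $1$ at $y$. Put $t=f(y)+24$, so that $t\le\|y-x^*\|$ by convexity. Let $y_i'=\max\{y_i-t/(48\ell),0\}$. Since $W(y)+24\le t$, we have

$$0\le y_i'\le\frac3{\sqrt k},\qquad\sum_iy_i'\le3\sqrt k+\frac t{24},\qquad\|y-y'\|\le\frac t{48}.$$

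Hence $\|y'\|^2\le9+t/8$ and $\|y\|\le3+t/24$. This gives $t\le6+t/24$, so $t\le7$. Therefore $\|y\|\le3.5$, and $y_i\ge2/\sqrt k$ for all $i\in S$.

By Lemma 1(1), a stationary point $x$ has $\|x\|\le4$ and $\sum_{i\in S}|x_i|\ge\sqrt k$. For fixed $x$ with $\|x\|\le4$, this sum has expectation at most $4k/\sqrt\ell$. So $x$ is stationary with probability at most $4\sqrt{k/\ell}\le1/3$.

By Lemma 3, randomized methods need at least $2^k/3\ge e^{c\mu\eta}$ evaluations. ∎

## 5 Deterministic Approximations from Function Values

Without random sampling, we need another way to find a point where differences give reliable information. We search for a point at which a smooth barrier almost touches the function from above, as in regularization by sup-convolution [16]. At such a point, convexity controls all subgradients.

For a finite symmetric spanning set $Y$ of unit vectors, let $\|\cdot\|_Y$ be the norm with unit ball $\operatorname{conv}Y$.

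**Lemma 5 (Cuts from Inexact Values).** *Let $\psi:\mathbb R^n\to\mathbb R$ be convex, let $0<h\le0.1$, and suppose $|\tilde\psi-\psi|\le h^2$. Suppose $\tilde\psi\le M$ on the unit ball, where $M\ge2$. With $C|Y|h^{-2}\log M$ evaluations, a deterministic procedure finds either a point where $\tilde\psi\le1$, or a point $x$ with $\|x\|<1$ such that*

$$\psi(z)\le0\ \text{ and }\ \|z-x\|_Y\le\frac1{40h}\qquad\Longrightarrow\qquad\langle x,z\rangle<\tfrac54\|x\|^2.$$

**Proof:** Stop as soon as a value $\tilde\psi\le1$ is seen. Let $Q(x)=(1-\|x\|^2)\tilde\psi(x)$, and start from $x=0$. With $s=1-\|x\|^2$, evaluate the points $x'=x+hsy$ for $y\in Y$. Move to one of them if $Q(x')>(1+h^2)Q(x)$.

We have $1-\|x'\|^2=s(1-t)$, where $t=2h\langle x,y\rangle+h^2s$ and $|t|\le2.1h$. So all points stay in the open unit ball. As $1<Q\le M$ along the iterates, there are at most $2h^{-2}\log M$ moves.

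At the final point $x$, put $a=\tilde\psi(x)>1$. For each $y\in Y$,

$$\tilde\psi(x+hsy)\le a\,\frac{1+h^2}{1-t}\le a\big(1+2h\langle x,y\rangle+8h^2\big).$$

Let $v\in\partial\psi(x)$. Then $hs\langle v,y\rangle\le a(2h\langle x,y\rangle+10h^2)$ for all $y\in Y$. Since $Y$ is symmetric,

$$\big|\langle sv/a-2x,\zeta\rangle\big|\le10h\|\zeta\|_Y\qquad\text{for all }\zeta.$$

If $\psi(z)\le0$, then $\langle v,z-x\rangle\le-\psi(x)\le-a/2$. Taking $\zeta=z-x$ gives $2\langle x,z-x\rangle\le-s/2+1/4$. This is equivalent to $\langle x,z\rangle\le\frac54\|x\|^2-\frac18$. ∎

We use these cuts in a variant of the inscribed ellipsoid method [24]. The main point is to sample along the contact directions of the ellipsoid. A decomposition of the identity, as in John's theorem [13], then bounds the norm $\|\cdot\|_Y$ of the points that we must not cut off.

**Proposition 3 (Convex Search).** *Let $k\in[1,n]$ and $\Lambda\ge1$. Let $\varphi:\mathbb R^n\to\mathbb R$ be convex, and $\Lambda$-Lipschitz on the ball of radius $102$ about the origin. Suppose that $\varphi\le0$ on a set*

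$$\mathcal T=\{w+e:\ \|e\|\le2,\ \|P_Ue\|\le1/\Lambda\},$$

*where $\|w\|\le100$ and $\dim U\le\mu$. Suppose that $|\tilde\varphi-\varphi|\le c/(\mu^2+n/k)$. Then a deterministic method, which knows neither $w$ nor $U$, finds a point where $\tilde\varphi\le1$ with at most $(2n\Lambda)^Ce^k$ evaluations.*

**Proof:** The method keeps a list of cuts $\langle a_i,\cdot\rangle\le t_i$, initially empty. We show by induction that all cuts hold on $\mathcal T$.

*The iteration.* Let $(d,S)$ maximize

$$\Psi(d,S)=\log\det S-\tfrac\mu2\|d\|^2$$

over vectors $d$ and symmetric matrices $S$, subject to

$$0\prec S\preceq I,\qquad\langle a_i,d\rangle+\|Sa_i\|\le t_i\ \text{ for all }i.$$

The pair $(w,I/\Lambda)$ is feasible and $(w,I/(2\Lambda))$ is strictly feasible. So a maximizer exists and has Lagrange multipliers.

Put $u_i=Sa_i/\|Sa_i\|$ and $Y=Y_k\cup\{\pm u_i\}$. Apply Lemma 5 to $\psi(x)=\varphi(d+Sx/5)$, with $h=c_1/(\mu+\sqrt{n/k})$ for a small absolute constant $c_1$. The constant $c$ in the statement is chosen so that the error is at most $h^2$. If no value $\tilde\varphi\le1$ is found, put $a=S^{-1}x/\|x\|$ and add the cut

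$$\langle a,\cdot-d\rangle\le\tfrac14.\tag{8}$$

*Optimality conditions.* There are multipliers $\lambda_i\ge0$, zero for inactive cuts, and a matrix $Z\succeq0$ with $Z(I-S)=0$, such that

$$\sum_i\lambda_ia_i=-\mu d,\qquad S^{-1}=\tfrac12\sum_i\lambda_i(u_ia_i^\top+a_iu_i^\top)+Z.$$

Put $\omega_i=\lambda_i\|Sa_i\|$, $\kappa=\sum_i\omega_i$ and $H=\sum_i\omega_iu_iu_i^\top$. Since $ZS^{-1}=S^{-1}Z=Z$, the matrix $N=H+Z-I$ satisfies $NS^{-1}+S^{-1}N=0$. As $S\succ0$, this forces $N=0$. Thus

$$H+Z=I,\qquad\sum_i\omega_iS^{-1}u_i=-\mu d.\tag{9}$$

The active cuts hold on $\mathcal T$, so

$$\langle u_i,S^{-1}(z-d)\rangle\le1\qquad\text{for all }z\in\mathcal T\text{ and all }i\text{ with }\omega_i>0.\tag{10}$$

*The total weight is $O(\mu)$.* Maximizing (10) over $z=w+e$, with $e\perp U$ and $\|e\|\le2$, gives

$$\langle S^{-1}u_i,w-d\rangle+2\operatorname{dist}(S^{-1}u_i,U)\le1.\tag{11}$$

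Because $S\preceq I$,

$$\operatorname{dist}(S^{-1}u_i,U)\ge\operatorname{dist}(u_i,SU)\ge1-\|P_{SU}u_i\|^2.$$

Because $H\preceq I$, we have $\sum_i\omega_i\|P_{SU}u_i\|^2\le\mu$. Multiply (11) by $\omega_i$, sum, and use (9). This gives $\mu\langle d,d-w\rangle+2(\kappa-\mu)\le\kappa$, and hence

$$\kappa+\tfrac\mu2\|d\|^2\le\mu\big(2+\tfrac12\|w\|^2\big).$$

So $\kappa\le C\mu$ and $\|d\|\le101$. In particular, Lemma 5 applies with $M=203\Lambda$.

*The new cut is valid.* Let $z\in\mathcal T$ and $\zeta=S^{-1}(z-d)$. By (9),

$$\zeta=\sum_i\omega_i\langle u_i,\zeta\rangle u_i+Z(z-d).$$

The last term has Euclidean norm at most $\|z-d\|\le203$. Since $|t|\le2-t$ for $t\le1$, (9) and (10) give

$$\sum_i\omega_i|\langle u_i,\zeta\rangle|\le2\kappa+\mu\langle d,z-d\rangle\le C\mu.$$

With Lemma 2, it follows that $\|5\zeta-x\|_Y\le C(\mu+\sqrt{n/k})\le1/(40h)$, if $c_1$ is small enough. Also $\psi(5\zeta)=\varphi(z)\le0$. Lemma 5 now gives $\langle x,5\zeta\rangle<\frac54\|x\|^2$. So $x\ne0$, and $z$ satisfies (8).

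*The number of cuts.* The derivative of $\Psi$ at $(d,S)$ in the direction of the feasible pair $(w,I/\Lambda)$ is nonpositive. Hence $\operatorname{tr}S^{-1}\le\Lambda(n+\mu\langle d,w-d\rangle)\le Cn\Lambda$, and so $\|a\|\le Cn\Lambda$.

The next maximizer $(d',S')$ satisfies $\langle a,d'-d\rangle+\|S'a\|\le1/4$, whereas $\|Sa\|=1$. Therefore

$$\|d'-d\|+\|S'-S\|_F\ge\frac3{4\|a\|}.$$

On the feasible set, $\Psi$ is $1$-strongly concave for the Euclidean and Frobenius norms. So each cut lowers its maximum by at least $c/(n\Lambda)^2$. This maximum starts at $0$, and never falls below $\Psi(w,I/\Lambda)\ge-n\log\Lambda-C\mu$. The number of cuts is thus polynomial in $n$ and $\Lambda$. Lemmas 2 and 5 give the bound on evaluations. ∎

**Theorem 4 (Value Oracles, Deterministic Methods).** *If $\mu^2\eta\le c$, then a deterministic method with a value oracle solves the class with $\mathrm{poly}\cdot e^{Cn\eta}$ evaluations.*

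**Proof:** Let $\rho=1/200$. At the current point $x$, define

$$\varphi(y)=25\big[f(x+\rho y)+\rho^2\|y\|^2-\tilde f(x)+0.08\big].$$

This function is convex and $L$-Lipschitz on the ball of radius $102$. Replacing $f$ by $\tilde f$ evaluates it with error at most $25\eta$. With $k=\max\{1,C_1n\eta\}$, for a large absolute constant $C_1$, the error condition of Proposition 3 holds. Run that method with $\Lambda=L$. Halt it if its budget is exhausted or one of its steps is undefined.

If it finds $y$ with $\tilde\varphi(y)\le1$, then $f(x+\rho y)\le f(x)-0.04+2\eta\le f(x)-0.02$, and we move to $x+\rho y$. This happens at most $50D$ times. Otherwise we return $x$.

Suppose that the returned point is not stationary. Take $s$ from Lemma 1(2), and put $w=s/\rho$ and $U=\operatorname{span}\{\nabla F_i(x+s)\}$. If $\|e\|\le2$ and $\|P_Ue\|\le1/L$, then

$$|F_i(x+s+\rho e)-F_i(x+s)|\le\rho+2\rho^2\qquad\text{for all }i.$$

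Hence $f(x+s+\rho e)+\|s+\rho e\|^2\le f(x)-0.125+0.016$, and so $\varphi(w+e)\le0$. By Proposition 3 the search would have succeeded, which is a contradiction. ∎

The next example shows that the factor $\mu^2$ is needed, up to logarithms. It is the only example in which the method's ignorance of $g$ is used.

**Example 4 (Necessity of the term $\mu\sqrt\eta$).** Suppose $\mu\sqrt\eta\ge C$. Our functions depend only on the first $\mu$ coordinates, so we work in $\mathbb R^\mu$. Put $\gamma=(\eta/64)^{1/4}<1/16$ and $r=4\gamma$. Answer all $T$ queries of a deterministic method according to

$$f_0(x)=\max_{\|v\|\le10}\big(2\langle v,x\rangle/r-\|v\|^2\big)\ge0.$$

Let $X$ consist of the origin, the queries and the output $\hat x$. If $(T+2)^2<e^{\mu\gamma^2/2}$, then some unit vector $w\in\mathbb R^\mu$ satisfies (4).

For $z\in X$, let $v_z$ be the projection of $z/r$ onto the ball of radius $10$. Then $A_z(x)=2\langle v_z,x\rangle/r-\|v_z\|^2$ is the tangent plane of $f_0$ at $z$. We tilt the tangent planes near the origin:

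$$B_z(x)=\begin{cases}A_z(x)-4\langle w,x-z\rangle&\text{if }\|z\|\le5r,\\A_z(x)&\text{otherwise,}\end{cases}\qquad f=\max\Big\{-14,\ \max_{z\in X}B_z\Big\}.$$

*The answers are valid.* Let $x\in X$. Then $f(x)\ge B_x(x)=f_0(x)$. For $z\in X$ with $\|z\|\le5r$, use $v=v_z+e$ in the definition of $f_0(x)$, where $e$ has length $2\gamma r$ and points along $x-z$. With (4), this gives

$$f_0(x)\ge A_z(x)+4\gamma\|x-z\|-4\gamma^2r^2\ge B_z(x)-\eta.$$

The other planes lie below $f_0$. So $|f-f_0|\le\eta$ on $X$.

*The minimum is $-14$.* Let $s=\|v_z\|$. Since $0\in X$, (4) gives $A_z(4w)\le2s-s^2$. If $\|z\|>5r$, this is at most $-15$. Otherwise $B_z(4w)\le1-16+80\gamma^2\le-14$. Thus $f(4w)=-14=\min f$.

*The output is not stationary.* Suppose that $f$ has a subgradient of norm at most $1$ at a point $y$ with $\|y-\hat x\|\le1/2$. By convexity,

$$f(y)\le-14+\|y-4w\|\le\|\hat x\|-9.5.$$

If $\|\hat x\|\le6$, this contradicts $f(y)\ge B_0(y)\ge-2-24\gamma>-3.5$. If $\|\hat x\|>6$, it contradicts

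$$f(y)\ge A_{\hat x}(y)\ge20(\|\hat x\|-\tfrac12)/r-100>\|\hat x\|.$$

Finally, $f$ has Lipschitz constant at most $20/r+4\le6/\gamma\le6\sqrt\mu$. Take $F(x)=6\mu(x_1,\dots,x_\mu,0,\dots,0)$ and $g(z)=f\big((z_1,\dots,z_\mu)/(6\mu)\big)$. This represents $f$ as a problem with $L=6\mu$ and $D=15$. So deterministic methods need $e^{c\mu\sqrt\eta}$ evaluations. ∎

This completes the proof of Theorem 1. We end the section with its consequence for convex minimization, stated without normalization.

**Corollary 1 (Deterministic Convex Minimization).** *Consider convex $L$-Lipschitz functions $f$ on $\mathbb R^n$ that have a minimizer within distance $R$ of the origin, where $LR\ge\varepsilon$. Values are available with error at most $\delta$, and we seek $x$ with $f(x)\le\min f+\varepsilon$.*

1. *If $\delta\le c\varepsilon/n^2$, then a deterministic method succeeds with $(2nLR/\varepsilon)^C$ evaluations.*
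2. *If $LR\ge C\sqrt n\,\varepsilon$ and $C\varepsilon/n^2\le\delta\le c\varepsilon$, then every deterministic method needs at least $\exp(cn\sqrt{\delta/\varepsilon})$ evaluations.*

**Proof:** For part 1, scale so that $R=1$. Let $t$ range over a grid of spacing $\varepsilon/4$ in $[\tilde f(0)-L-\varepsilon,\tilde f(0)+\varepsilon]$. For each $t$, run the method of Proposition 3, within its budget, on $\varphi=4(f-t)/\varepsilon$. Use $\mu=n$, $k=1$ and $\Lambda=4L/\varepsilon$.

For some $t$ we have $\varepsilon/4\le t-\min f\le\varepsilon/2$. The hypothesis of Proposition 3 then holds with $U=\mathbb R^n$ and $w$ a minimizer. So the evaluated point with the least value of $\tilde f$ satisfies $f\le\min f+3\varepsilon/4+\delta$.

For part 2, take $\mu=n$ in Example 4. That function is convex and $6\sqrt n$-Lipschitz, has a minimizer of norm $4$, and satisfies $f(\hat x)\ge\min f+14$. Rescale lengths and values. ∎

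## 6 Conclusions and Extensions

The bounds of [10] show that accurate components give an accurate composition. We have shown that passing from the components to the composition can nevertheless raise the number of evaluations from polynomial to exponential in a power of the dimension.

Suppose that $m$, $L/\varepsilon$ and $\beta D/\varepsilon^2$ are polynomial in $n$, and that $L$ and $D$ satisfy the conditions of Theorem 1(2). Then the largest $\eta$ that permits polynomially many evaluations has the following order.

- With sampled components, it is $\sqrt{(\log n)/n}$ for randomized methods and $(\log n)/n$ for deterministic methods.
- With values of $f$ only, it is $\min\{\sqrt{(\log n)/n},\ (\log n)/\mu\}$ for randomized methods.
- With values of $f$ only and $g$ unknown, it lies between $\min\{(\log n)/n,\ \mu^{-2}\}$ and $\min\{(\log n)/n,\ \mu^{-2}\log^2n\}$ for deterministic methods.

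Three questions remain. First, we have not proved a deterministic upper bound with exponent $n\eta+\mu\sqrt\eta$ when $\mu^2\eta$ is large. Second, Example 4 hides the outer function, so a deterministic method that knows $g$ but samples only $f$ may tolerate larger errors. Third, our outer functions are finite and Lipschitz. Extended-valued $g$, where [10] shows that even the value bound fails at the boundary of the domain, is not covered.
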